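# A Short Analysis for the Lower-Bounded $k$-Median and Its Generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric lower-bounded $k$-median problem (LB $k$-median), at most $k$ facilities may be opened, each open facility $i$ must serve at least $L_i$ clients, and the total connection cost is to be minimized. Han, Hao, Wu and Zhang give an algorithm that, for any $\alpha\in[0,1)$, meets the lower bounds up to a factor $\alpha$ at cost at most $\frac{1+\alpha}{1-\alpha}\rho$ times the optimum. Here $\rho$ is the ratio of a subroutine for the metric $k$-facility location problem ($k$-FL).

We give a simpler proof of this theorem for the same algorithm. Earlier analyses bound the cost of closing a facility by counting and averaging to find a client through which the others can be rerouted. We show instead that this cost $\Delta$ bounds itself: the triangle inequality gives $\Delta\le\alpha(2C+\Delta)$, where $C$ is the total distance from the facility to its $L_i$ closest clients. Given the corresponding subroutines, the same inequality handles opening costs, knapsack constraints and penalties.

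**Keywords:** $k$-median · Lower bounds · Approximation algorithm · Bi-criteria

## 1 Introduction

The uncapacitated facility location problem (UFL) asks for a set of facilities that minimizes the opening costs plus the distances from the clients to their closest open facilities. Throughout this paper, distances are metric. Shmoys et al. [11] give the first constant approximation ratio for the UFL.

The lower-bounded facility location problem (LBFL) also requires each open facility to serve a prescribed number of clients. Guha et al. [6] and Karger and Minkoff [8] introduce it and give bi-criteria algorithms. They surcharge each facility in proportion to the distances to its closest clients, solve the resulting UFL, and then close facilities. Svitkina [12] and Ahmadian and Swamy [1] obtain true constant approximations for uniform lower bounds, and Li [10] does so for general ones. All three start from a bi-criteria solution. The simplest complete analysis of the bi-criteria step that we know is the one in [10, Sect. 3.1].

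Replacing the opening costs of the UFL by a limit of $k$ open facilities gives the $k$-median problem, and keeping both gives the $k$-FL. Zhang [14] approximates the $k$-FL within $2+\sqrt3+\epsilon$, and Charikar and Li [4] improve the ratio to $3.25$. Han et al. [7] carry the reduction of [6, 8] over to the LB $k$-median, with the $k$-FL in place of the UFL. Their conference paper omits the proofs, but the argument in [10] applies to their algorithm. Arutyunova and Schmidt [3] obtain a true constant approximation for the LB $k$-median, with a much larger ratio.

In this paper, we reprove the main theorem of [7] for every $\alpha\in[0,1)$, arbitrary lower bounds and any order of closing facilities. The reduction, the easy comparison with the optimum (Lemma 1), and the plan of showing that closing a facility never raises the surcharged cost all come from [6, 8]. Our contribution is the proof of that last statement (Lemma 2), which is the one nontrivial step. The only result we use without proof is the guarantee of the subroutine, which the theorem itself names. We then apply Lemma 2 to the three generalizations in [7]. For the prize-collecting version, a modified algorithm lowers the ratio from $\frac{2}{1-\alpha}\theta$ to $\max\{2,\frac{1+\alpha}{1-\alpha}\}\theta$, where $\theta$ is the ratio of a subroutine for the prize-collecting $k$-FL.

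Section 2 contains the whole proof of the main theorem. Section 3 treats the generalizations. Section 4 compares the proof with earlier ones and shows that the factor $\frac{1+\alpha}{1-\alpha}$ is attained.

## 2 The Lower-Bounded $k$-Median Problem

Subsection 2.1 defines the two problems involved. Subsection 2.2 recalls the algorithm and analyzes it.

### 2.1 Preliminaries for the LB $k$-Median

An instance consists of finite nonempty sets $\mathcal F$ of facilities and $\mathcal D$ of clients in a metric space with distances $c_{xy}$, an integer $k\ge1$, and an integer $L_i\ge0$ for each $i\in\mathcal F$. A solution $(S,\sigma)$ is a set $S\subseteq\mathcal F$ with $|S|\le k$ and a map $\sigma:\mathcal D\to S$. Its cost is $\sum_{j\in\mathcal D}c_{\sigma(j)j}$, and it is feasible if $|\sigma^{-1}(i)|\ge L_i$ for all $i\in S$. We assume that a feasible solution exists, and we discard facilities with $L_i>|\mathcal D|$, since they can never be opened.

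For a point $x$ and a nonempty set $R$ of facilities, write $c(x,R)=\min_{i\in R}c_{ix}$. The triangle inequality gives, for all points $x,y$,

$$c(x,R)\le c_{xy}+c(y,R).\tag{1}$$

In the $k$-FL there are opening costs $f_i\ge0$ and no lower bounds. The task is to choose a nonempty $S\subseteq\mathcal F$ with $|S|\le k$ that minimizes

$$\Phi(S)=\sum_{i\in S}f_i+\sum_{j\in\mathcal D}c(j,S).$$

For every fixed $\epsilon>0$, Zhang [14] finds in polynomial time such a set whose value is at most $2+\sqrt3+\epsilon$ times the minimum.

### 2.2 Algorithm for the LB $k$-Median

Fix $\alpha\in[0,1)$. For each facility $i$, fix a set $\mathcal D_i$ of $L_i$ clients closest to $i$, and put

$$C_i=\sum_{j\in\mathcal D_i}c_{ij},\qquad \lambda=\frac{2\alpha}{1-\alpha},\qquad\text{so that}\quad 1+\lambda=\frac{1+\alpha}{1-\alpha}.$$

**Algorithm 1** (Han et al. [7])

**Step 1. Set the opening costs.** Drop the lower bounds and let $f_i:=\lambda C_i$ for all $i\in\mathcal F$.

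**Step 2. Call the subroutine.** Run a $\rho$-approximation algorithm for the $k$-FL to obtain a set $S'$.

**Step 3. Close facilities.** Let $S:=S'$, and let $\sigma$ connect each client to a closest facility in $S$. While some $i\in S$ has $|\sigma^{-1}(i)|<\alpha L_i$, remove any such $i$ from $S$ and reconnect each of its clients to a closest remaining facility. Output $(S,\sigma)$.

**Theorem 1** ([7, Theorem 1]). *For any $\alpha\in[0,1)$ and any feasible metric instance of the LB $k$-median, Algorithm 1 runs in polynomial time, opens at most $k$ facilities, and connects at least $\alpha L_i$ clients to each open facility $i$. Its cost is at most $\frac{1+\alpha}{1-\alpha}\rho$ times the optimum. In particular, this holds with $\rho=2+\sqrt3+\epsilon$.*

Step 3 never removes the last facility, since that facility serves all $|\mathcal D|\ge L_i$ clients. The loop therefore stops after fewer than $k$ rounds, and its stopping rule is the required bound on the number of clients. At all times, $\sigma$ connects each client to a closest facility in $S$.

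It remains to bound the cost. Let $(S^*,\sigma^*)$ be an optimal feasible solution, of cost $OPT$.

**Lemma 1.** $\Phi(S^*)\le(1+\lambda)\,OPT$.

*Proof.* Each $i\in S^*$ serves at least $L_i$ clients under $\sigma^*$, and they pay at least $C_i$ in total. Hence $\sum_{i\in S^*}f_i\le\lambda\,OPT$. Also $\sum_{j}c(j,S^*)\le OPT$. ∎

**Lemma 2.** *Let $\sigma$ connect each client to a closest facility in $S$, and let $i\in S$ satisfy $|\sigma^{-1}(i)|<\alpha L_i$. Then closing $i$ raises the connection cost by at most $\lambda C_i$.*

*Proof.* As noted above, $R=S\setminus\{i\}$ is nonempty. Let $r=c(i,R)$. Client $j$ pays an extra $\Delta_j=c(j,R)-c(j,S)\ge0$, and we must bound $\Delta=\sum_{j\in\mathcal D}\Delta_j$.

Only the clients of $i$ pay extra, and by (1) each pays at most $r$ extra. In the other direction, (1) and $c(j,S)\le c_{ij}$ give, for every client $j$,

$$r\le c_{ij}+c(j,R)\le 2c_{ij}+\Delta_j .$$

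Since $|\mathcal D_i|=L_i$, it follows that

$$\Delta\;\le\;\alpha L_i\,r\;\le\;\alpha\sum_{j\in\mathcal D_i}(2c_{ij}+\Delta_j)\;\le\;\alpha\,(2C_i+\Delta).\tag{2}$$

That is, $\Delta\le\frac{2\alpha}{1-\alpha}C_i$. ∎

Closing $i$ saves the opening cost $f_i=\lambda C_i$, so by Lemma 2 Step 3 never increases $\Phi$. Together with Lemma 1, the output satisfies

$$\sum_{j\in\mathcal D}c_{\sigma(j)j}\;\le\;\Phi(S)\;\le\;\Phi(S')\;\le\;\rho\,\Phi(S^*)\;\le\;\frac{1+\alpha}{1-\alpha}\,\rho\cdot OPT.\tag{3}$$

This completes the proof of Theorem 1.

## 3 Generalizations of the Lower-Bounded $k$-Median Problem

Lemma 2 does not involve $k$ or the way $S$ was found, so it can be reused as it stands. Subsection 3.1 covers opening costs and knapsack constraints, and Subsection 3.2 covers penalties.

### 3.1 The Lower-Bounded $k$-Facility Location and Knapsack Median Problems

Let each facility have an opening cost $g_i\ge0$ that is added to the objective. Require the open set to lie in a family $\mathcal I$ that is closed under taking subsets. The family $\{S:|S|\le k\}$ gives the lower-bounded $k$-FL. The family $\{S:\sum_{i\in S}w_i\le B\}$, with weights $w_i\ge0$ and all $g_i=0$, gives the lower-bounded knapsack median.

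**Algorithm 2.** Run Algorithm 1 with $f_i:=g_i+\lambda C_i$, using in Step 2 a subroutine that minimizes $\Phi$ over the nonempty sets in $\mathcal I$ within a factor $\rho$.

**Theorem 2** (cf. [7, Theorems 2 and 3]). *Given such a subroutine, for any $\alpha\in[0,1)$ and any feasible metric instance, Algorithm 2 opens a set in $\mathcal I$ and connects at least $\alpha L_i$ clients to each open facility $i$. Its cost is at most $\frac{1+\alpha}{1-\alpha}\rho$ times the optimum.*

*Proof.* The output set lies in $\mathcal I$ because it is a subset of $S'$, and the stopping rule gives the bound on the number of clients. Its cost is at most $\Phi(S)$ because $g_i\le f_i$. Lemma 2 gives $\Phi(S)\le\Phi(S')$ because $f_i\ge\lambda C_i$. Finally, as in Lemma 1,

$$\Phi(S^*)\le\sum_{i\in S^*}g_i+(1+\lambda)\sum_{j}c_{\sigma^*(j)j}\le(1+\lambda)\,OPT.$$

So the chain (3) applies. ∎

### 3.2 The Prize-Collecting Lower-Bounded $k$-Median Problem

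Here a client $j$ may be left unconnected for a penalty $p_j\ge0$, and only connected clients count towards the lower bounds. The subroutine solves the prize-collecting $k$-FL, which minimizes

$$\Psi(S)=\sum_{i\in S}f_i+\sum_{j\in\mathcal D}\min\{p_j,c(j,S)\}$$

over $|S|\le k$, where $c(j,\emptyset)=\infty$. Wang et al. [13] approximate this problem within $\theta=2+\sqrt3+\epsilon$. As in [3, 7], we let the surcharge of an open facility $i$ pay for connecting additional clients from $\mathcal D_i$.

**Algorithm 3**

**Step 1. Set the opening costs.** Let $\mu:=\max\{1,\lambda\}$ and $f_i:=\mu C_i$ for all $i\in\mathcal F$.

**Step 2. Call the subroutine.** Compute a $\theta$-approximate minimizer $S'$ of $\Psi$. If $S'=\emptyset$, penalize all clients and stop.

**Step 3. Close facilities.** Let $S:=S'$. Maintain a map $\sigma$ that sends every client to a closest facility in $S$, together with the sets

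$$T_i=\{j\in\sigma^{-1}(i):\ j\in\mathcal D_i\ \text{ or }\ c_{ij}\le p_j\}.$$

While some $i\in S$ has $|T_i|<\alpha L_i$, remove it from $S$. At the end, connect $T_i$ to $i$ for each $i\in S$ and penalize all other clients.

**Theorem 3.** *Given a $\theta$-approximation algorithm for the metric prize-collecting $k$-FL, for any $\alpha\in[0,1)$ and any metric instance, Algorithm 3 opens at most $k$ facilities and connects at least $\alpha L_i$ clients to each open facility $i$. Its cost is at most $\max\{2,\frac{1+\alpha}{1-\alpha}\}\,\theta$ times the optimum.*

*Proof.* The first two claims follow from the construction. As in Lemma 1, $\Psi(S^*)\le(1+\mu)\,OPT$.

Suppose that Step 3 removes $i$ from $S$. Apply Lemma 2 to the client set $E=\mathcal D_i\cup\{j:c(j,S)\le p_j\}$. This set contains $\mathcal D_i$, and its clients with $\sigma(j)=i$ are exactly $T_i$. So $S\setminus\{i\}$ is nonempty, and the distances $c(j,S)$ for $j\in E$ grow by at most $\lambda C_i\le f_i$ in total. Capping them at $p_j$ can only reduce this growth. A client outside $E$ contributes $p_j$ both before and after. Hence $\Psi$ does not increase.

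In the output, each client pays $\min\{p_j,c(j,S)\}$, except possibly those in $T_i\cap\mathcal D_i$ for some $i\in S$. For each $i$, these pay at most $C_i\le f_i$ in total. The cost is therefore at most $\Psi(S)\le\Psi(S')\le(1+\mu)\,\theta\cdot OPT$. ∎

For every $\alpha\in(0,1)$, this ratio is smaller than the ratio $\frac{2\theta}{1-\alpha}$ of [7, Theorem 4].

## 4 Evaluation of the Analysis

We first compare Lemma 2 with its closest predecessor, Li's account [10, Lemma 3.2] of the argument of [6, 8]. That proof is already short, and it has four steps:

1. Count at least $(1-\alpha)L_i$ clients of $\mathcal D_i$ that are served elsewhere.
2. Average over them to find a client $j'$ with $c_{ij'}\le C_i/((1-\alpha)L_i)$.
3. Pass to the facility $i'$ that serves $j'$, and note that $c_{i'j'}\le c_{ij'}$.
4. Reroute the clients of $i$ along the path $i,j',i'$ and add up the detours.

Ahmadian and Swamy [1] define the surcharge through the distance to the $\lceil\alpha L_i\rceil$-th closest client. To recover the same guarantee, they still need the counting and averaging, now to bound that distance.

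Our proof drops the counting, the averaging and the choice of $j'$ and $i'$. The reason is that $r\le2c_{ij}+\Delta_j$ holds for every client, so $\mathcal D_i$ need not be split according to who serves whom. The clients of $i$, which the earlier proof has to exclude, contribute only the quantity $\Delta$ that is being bounded. What remains is inequality (1), used once in each direction, and the sum (2). This also explains the surcharge: $\lambda$ is the solution of $\lambda=\alpha(2+\lambda)$.

Summing the triangle inequality over clients to bound the distance between two facilities is a standard device. A related estimate with the factor $\frac{1+\alpha}{1-\alpha}$ appears in metric voting [2], where it compares two candidates when a $1-\alpha$ fraction of the voters prefers one of them.

Finally, the factor $\frac{1+\alpha}{1-\alpha}$ cannot be lowered for Algorithm 1 with an arbitrary subroutine. Let $\alpha\in(0,1)$ be rational, let $L$ and $\alpha L$ be positive integers, and let $k=1$. On the real line, place a facility $a$ at $0$ with $L_a=L$ and a facility $b$ at $2$ with $L_b=0$. Place $\alpha L$ clients at $0$ and $(1-\alpha)L$ clients at $1$. Opening $a$ is feasible and gives $OPT=(1-\alpha)L$, while

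$$\Phi(\{a\})=\Phi(\{b\})=(1+\alpha)L.$$

So even an exact subroutine, with $\rho=1$, may return $\{b\}$. Step 3 keeps this solution, and its cost is $\frac{1+\alpha}{1-\alpha}\,OPT$. Any better subroutine for the $k$-FL, such as that of [4], improves Theorem 1 through $\rho$. The classical $k$-median algorithms [5, 9] are special cases of the setting only when all surcharges vanish, and are not used here.
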